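\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lb}{\underline{L}}

\title{Exp-Concavity of Binary Composite Losses\\ from a Supporting Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In prediction with expert advice, a mixable loss allows constant regret, and an exp-concave loss allows it by plain averaging. \citet{kwz} proved that a link function turns every $\beta$-mixable, strictly proper binary loss into a $\beta$-exp-concave one, and they gave two explicit links. We prove this theorem, for both links, directly from the definitions. The first link needs only the fact that the upper boundary of a planar convex set is a concave graph. Under the second, the slopes of the exponentiated partial losses are, up to factors $\pm\beta$, the two axis intercepts of a supporting line, and these intercepts are monotone. This observation replaces the Hessian identities, the differential characterization of exp-concavity and the curvature criterion for mixability on which the original proof rests. It also removes all smoothness assumptions. A separate example shows that the theorem fails for three classes.
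\end{abstract}

\section{Introduction}

The regret that a learner can guarantee against $N$ experts depends on the loss. The Aggregating Algorithm attains $(\ln N)/\beta$ for a $\beta$-mixable loss \citep{vovk95}. For a $\beta$-exp-concave loss, a weighted average of the experts' predictions attains the same bound \citep{kw99}. Exp-concavity depends on how predictions are parameterized, whereas mixability does not. One may therefore hope to obtain the former from the latter by a change of parameter, called a link.

\citet{kwz}, henceforth KWZ, showed that this can be done for binary proper losses with no change in $\beta$. They gave two links, with separate proofs. The \emph{geometric link} of their Proposition~1 follows a construction of \citet{erven-blog}. Its analysis goes through a condition on the boundary of a convex hull, whose validity in the binary case is stated without proof. The \emph{exp-concavifying link} of their Corollary~8 is an integral of the weight function and does not involve $\beta$. Its analysis has three ingredients: the Hessian identities for composite losses \citep{wvr}, a characterization of exp-concavity derived from them, and the curvature criterion for mixability of \citet{erw}. It differentiates the Bayes risk three times. These are the simplest earlier proofs that we know.

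We prove the theorem for both links (Theorem~\ref{thm:main}) without these ingredients and without appeal to any other result on losses. For the geometric link we shorten van Erven's argument by projecting along a coordinate axis first. The main simplification concerns the exp-concavifying link. Mixability and properness give a supporting line at each point of the exponentiated loss curve. As the point moves along the curve, one intercept of this line falls and the other rises (Lemma~\ref{lem:line}). A single use of the chain rule identifies the intercepts with the two slopes whose monotonicity is to be proved.

The supporting line is not new. It is the inequality behind defensive forecasting \citep{vovk07,cv09}, and we reprove it in two sentences. For smooth losses, the monotonicity of its intercepts is closely related to the decomposition of log loss in \citet{cpw}. What we add is the identification of intercepts with slopes, and the resulting proof.

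Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} states the theorem, explains the argument, and gives the three-class example. Section~\ref{sec:conc} concludes. Complete proofs are in Appendix~\ref{app:proofs}. Appendix~\ref{app:char} recalls, for comparison only, the characterization that our proof bypasses.

\section{Preliminaries and Background}
\label{sec:prelim}

\subsection{Loss Functions}

A binary prediction is a number $p\in[0,1]$, the probability assigned to class~1. A \emph{binary loss} is a map $\ell=(\ell_1,\ell_2):[0,1]\to[0,\infty]^2$. Inequalities between vectors are componentwise, $0\cdot\infty=0$ and $e^{-\infty}=0$. For $\beta>0$ put
\[
u_i(p):=e^{-\beta\ell_i(p)},\qquad
K:=\{x\in\R_+^2 : x\le u(q)\text{ for some }q\in[0,1]\}.
\]
The loss is \emph{$\beta$-mixable} if $K$, the exponentiated super-prediction set, is convex.\footnote{KWZ leave out the points of $K$ on the axes. This does not affect convexity if $\ell$ is finite, as they assume, or if $\ell$ is continuous and strictly proper.}

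\subsection{Proper and Composite Losses}

The \emph{conditional risk} is $L(p,q):=p\ell_1(q)+(1-p)\ell_2(q)$. The loss is \emph{proper} if $L(p,p)\le L(p,q)$ for all $p,q$, and \emph{strictly proper} if the inequality is strict for $q\ne p$. Its \emph{Bayes risk} is $\Lb(p):=L(p,p)$, and its \emph{weight function} is $w:=-\Lb''$, where this exists. For a strictly proper loss, only $\ell_1(0)$ and $\ell_2(1)$ can be infinite.

We use two standard facts about strictly proper losses \citep[see][]{rw10}. Their short proofs are included in Appendix~\ref{app:proofs}. First,
\begin{equation}\label{eq:mono}
\ell_1\text{ is strictly decreasing and }\ell_2\text{ is strictly increasing.}
\end{equation}
Second, if $\ell$ is continuous on $(0,1)$, then wherever it is differentiable,
\begin{equation}\label{eq:stat}
-p\,\ell_1'(p)=(1-p)\,\ell_2'(p)=p(1-p)\,w(p).
\end{equation}

A \emph{link} is a continuous, strictly increasing map $\psi:[0,1]\to\R$. The \emph{composite loss} $\ell^\psi:=\ell\circ\psi^{-1}$ is \emph{$\beta$-exp-concave} if $u_1\circ\psi^{-1}$ and $u_2\circ\psi^{-1}$ are concave on the interval $\psi([0,1])$.

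\section{Exp-Concavity of Binary Composite Losses}
\label{sec:main}

The following is the theorem of KWZ, with the smoothness assumptions removed.

\begin{theorem}\label{thm:main}
Let $\ell$ be a strictly proper, $\beta$-mixable binary loss.
\begin{enumerate}
\item[(a)] If $\ell$ is continuous, then $\psi=u_1$ and $\psi=u_1-u_2$ are links, and $\ell^\psi$ is $\beta$-exp-concave for each of them.
\item[(b)] With no further hypothesis, $w$ exists almost everywhere, the function
\[
\psi^*(p):=\int_0^p t(1-t)\,w(t)\,dt
\]
is a link, and $\ell^{\psi^*}$ is $\beta$-exp-concave.
\end{enumerate}
\end{theorem}

The geometric link is $u_1-u_2$. By \eqref{eq:mono} it is continuous only if $\ell$ is, so the hypothesis in (a) is necessary. The exp-concavifying link of KWZ is $\psi^*$ times the normalizing constant $4/w(\frac12)$, which has no effect on concavity.

Strict properness serves only to make the links invertible. Corollary~8 of KWZ presupposes it by asserting that $\psi^*$ is strictly increasing. A remark after the proof covers losses that are merely proper.

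\subsection{Geometric approach}

The curve $u([0,1])$ lies on the upper boundary of the convex set $K$, so $u_2$ is a concave function of $u_1$. Since $u_1$ is a linear function of itself, $u_1$ is already a suitable link. Thus the existence of a link is immediate, and the geometric link follows by inverting a convex increasing function. KWZ remark that their direction of projection can be varied within the positive orthant. The link $u_1$ is the extreme choice, for which there is no boundary condition to check.

\subsection{Supporting line approach}

Part (b) rests on the two functions
\[
A(p):=\frac{u_1(p)}{p},\qquad B(p):=\frac{u_2(p)}{1-p},\qquad 0<p<1.
\]
They are the intercepts of a line that supports $K$ at $u(p)$.

\begin{lemma}\label{lem:line}
Let $\ell$ be proper, $\beta$-mixable and finite on $(0,1)$. Then
\begin{equation}\label{eq:line}
\frac{x_1}{A(p)}+\frac{x_2}{B(p)}\le1\qquad\text{for all }x\in K,\ p\in(0,1).
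\end{equation}
Moreover, $A$ is nonincreasing and $B$ is nondecreasing.
\end{lemma}

By \eqref{eq:stat}, $d\psi^*=-p\,d\ell_1=(1-p)\,d\ell_2$. Since $du_i=-\beta u_i\,d\ell_i$, this gives
\begin{equation}\label{eq:slopes}
\frac{du_1}{d\psi^*}=\beta A,\qquad \frac{du_2}{d\psi^*}=-\beta B.
\end{equation}
Both slopes are nonincreasing by the lemma, which is exp-concavity. For a smooth loss with positive weight, this is the whole proof. For a general loss, the lemma itself supplies the regularity needed to read \eqref{eq:slopes} in integrated form.

For example, log loss with $\beta=1$ has $A=B=1$ and $\psi^*(p)=p$. In general, $\ln A$ and $\ln B$ are the partial losses of $\ell^{\log}-\beta\ell$, the difference studied by \citet{cpw}. The bound $\beta p(1-p)w(p)\le1$, which KWZ import from \citet{erw}, comes out of the proof as a by-product. See also \citet[Lemma~2.1]{llr} for this bound.

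\subsection{More than two classes}

For $n>2$ classes, KWZ give a sufficient condition and an approximation scheme, which we do not revisit. They suggest that an exact result for all mixable losses might follow from another argument. The next example rules this out. As in their definition, a link is here a continuous bijection from the probability simplex $\Delta^n$ onto a \emph{convex} subset of $\R^{n-1}$. Properness and mixability are defined as above, with $n$ coordinates.

\begin{proposition}\label{prop:three}
For $p\in\Delta^3$ let $\sigma_j:=\max\{2p_j-1,0\}$, and let $e_1,e_2,e_3$ be the unit vectors. The loss
\[
\ell_i(p):=1+\sum_{j=1}^3\bigl(3\sigma_j^2+2\sigma_j^3\bigr)-6\sigma_i^2+\frac1{40}\|e_i-p\|^2
\]
is nonnegative, continuously differentiable, strictly proper and $\frac1{25}$-mixable. No link makes all its partial losses convex. In particular, no link makes it $\alpha$-exp-concave for any $\alpha>0$.
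\end{proposition}

The loss is a smoothed form of classification with an option to abstain. The canonical link still gives it positive definite Hessians, but the range of that link is not convex. The example plays no part in the proof of Theorem~\ref{thm:main}.

\section{Conclusions}
\label{sec:conc}

Both binary links come from elementary properties of one planar convex set. The geometric link works because the upper boundary of $K$ is concave. The exp-concavifying link works because the intercepts of the supporting lines of $K$ are monotone. With three classes a suitable link need not exist. Our example does not decide the matter for particular losses, such as the question of whether the multi-class Brier score can be made $1$-exp-concave \citep[Example~4.6]{fast}.

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of the standard facts \eqref{eq:mono} and \eqref{eq:stat}]
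For $p<q$, the affine function $r\mapsto L(r,q)-L(r,p)$ is positive at $p$ and negative at $q$. It is therefore positive at $0$ and negative at $1$, which is \eqref{eq:mono}. (If an infinite value occurs, then $p=0$ or $q=1$. One of the two inequalities is then trivial, and the other is strict properness at that endpoint.)

By properness, the slope of the chord of $\Lb$ between $p$ and $q$ lies between the values of $\ell_1-\ell_2$ at $p$ and $q$. Continuity gives $\Lb'=\ell_1-\ell_2$ on $(0,1)$, so $w=\ell_2'-\ell_1'$ wherever $\ell$ is differentiable. At such a point $p\ell_1'(p)+(1-p)\ell_2'(p)=0$, because $p$ minimizes $L(p,\cdot)$. These two equations give \eqref{eq:stat}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By \eqref{eq:mono} and continuity, both maps are links, and $g:=u_2\circ u_1^{-1}$ is decreasing on the interval $I:=u_1([0,1])$. Hence
\[
K\cap(I\times\R)=\{(x,y):x\in I,\ 0\le y\le g(x)\}.
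\]
This set is convex, so $g$ is concave. That proves the claim for $\psi=u_1$.

For $\psi=u_1-u_2$, the function $u_1\circ\psi^{-1}$ is the inverse of the convex increasing function $x\mapsto x-g(x)$, so it is concave. Exchanging the classes shows that $u_2$ is a concave function of $-\psi$, and hence of $\psi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:line}]
By properness, $u(p)$ maximizes $p\ln x_1+(1-p)\ln x_2$ over $K$. Since $K$ is convex, the derivative of this function at $u(p)$ in the direction $x-u(p)$ is at most $0$ for every $x\in K$, and this is \eqref{eq:line}.

For $0<p<q<1$ put $s:=A(q)/A(p)$ and $t:=B(q)/B(p)$. Apply \eqref{eq:line} at $p$ to $u(q)$, and at $q$ to $u(p)$:
\[
qs+(1-q)t\le1,\qquad \frac ps+\frac{1-p}t\le1 .
\]
Since $z\ge2-1/z$ for $z>0$, the second inequality gives $ps+(1-p)t\ge1$. So the affine function $r\mapsto rs+(1-r)t$ is at least $1$ at $p$ and at most $1$ at $q$. Its values at $0$ and $1$ therefore satisfy $t\ge1\ge s$.
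\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Write $\psi=\psi^*$.

\emph{Regularity.} For $0<p<q<1$, \eqref{eq:mono} and the monotonicity of $A$ and $B$ say that
\[
0<\beta\bigl(\ell_1(p)-\ell_1(q)\bigr)\le\ln\frac qp,\qquad
0<\beta\bigl(\ell_2(q)-\ell_2(p)\bigr)\le\ln\frac{1-p}{1-q}.
\]
Thus $\ell$ is locally Lipschitz on $(0,1)$. Almost everywhere, \eqref{eq:stat} holds and $p(1-p)w=-p\ell_1'\in[0,1/\beta]$. So $\psi$ is well defined, nondecreasing and Lipschitz on $[0,1]$.

\emph{Concavity.} By \eqref{eq:stat}, $u_1'=\beta A\psi'$ and $u_2'=-\beta B\psi'$ almost everywhere. Integrate, using that $A$ and $-B$ are nonincreasing. For all $p,q\in(0,1)$, in either order,
\begin{equation}\label{eq:tangent}
\begin{aligned}
u_1(q)-u_1(p)&\le\beta A(p)\,\bigl(\psi(q)-\psi(p)\bigr),\\
u_2(q)-u_2(p)&\le-\beta B(p)\,\bigl(\psi(q)-\psi(p)\bigr).
\end{aligned}
\end{equation}
As $u_1$ is strictly increasing, the first line shows that $\psi$ is too, so $\psi$ is a link. By \eqref{eq:tangent}, each $u_i\circ\psi^{-1}$ has a supergradient at every point of $(\psi(0),\psi(1))$, and is therefore concave there.

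\emph{Endpoints.} Concavity extends to the closed interval provided the endpoint values do not exceed the one-sided limits. We have $u_1(0)\le u_1(0+)$ by \eqref{eq:mono}. Taking $x=u(1)$ in \eqref{eq:line} gives $u_1(1)\le u_1(p)/p$, so $u_1(1)\le u_1(1-)$. The argument for $u_2$ is symmetric.
\end{proof}

\noindent\textbf{Remark.} Suppose that $\ell$ is $\beta$-mixable, continuous and finite on $(0,1)$, but merely proper. Then \eqref{eq:mono} holds weakly, and the derivation of \eqref{eq:tangent} is unchanged. Using \eqref{eq:tangent} in both orders, and continuity at the endpoints, shows that $\ell$ is constant on each level set of $\psi^*$. So $\ell=\bar\ell\circ\psi^*$ for a loss $\bar\ell$, which is $\beta$-exp-concave by \eqref{eq:tangent}. Only the invertibility of $\psi^*$ is lost.

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Let $\phi(t):=\max\{2t-1,0\}^3$, a $C^2$ function with $0\le\phi''\le24$ on $[0,1]$. Then $\ell_i(p)=1+\rho_i(p)+\|e_i-p\|^2/40$, where
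\[
\rho_i(p):=\sum_j\bigl(p_j\phi'(p_j)-\phi(p_j)\bigr)-\phi'(p_i).
\]
Convexity of $\phi$ gives $\sum_ip_i\rho_i(q)\ge-\sum_j\phi(p_j)$, with equality at $q=p$. Square loss is strictly proper, so $\ell$ is strictly proper and $C^1$, with Bayes risk $\Lb(p)=1-\sum_j\phi(p_j)+(1-\|p\|^2)/40$.

For this example only, we use the criterion of \citet{erw}: a strictly proper $C^1$ loss on $\Delta^n$ is $\beta$-mixable if $\beta\,\mathsf H\Lb\succcurlyeq\mathsf H\Lb_{\log}$ on the relative interior. Here $\Lb_{\log}$ is the Shannon entropy, and the Hessians are taken along the simplex. In a direction $h$, the second derivative of $\Lb$ is at least $-25\|h\|^2$, and that of $\Lb_{\log}$ is $-\sum_jh_j^2/p_j\le-\|h\|^2$. So $\ell$ is $\frac1{25}$-mixable.

At most one $\sigma_j$ is nonzero. Hence $\rho(p)$ is a permutation of
\[
(2\sigma^3-3\sigma^2,\ 2\sigma^3+3\sigma^2,\ 2\sigma^3+3\sigma^2)\qquad\text{for some }\sigma\in[0,1].
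\]
Each coordinate is at least $-1$, so $\ell\ge0$. Any two coordinates have a nonnegative sum, and $\rho(p)=0$ if some $p_i$ equals $\frac12$.

Suppose that a link $\psi$ makes the partial losses convex. Its inverse is continuous by compactness. For $z\in\Delta^3$ put
\[
P(z):=\psi^{-1}\Bigl(\sum_jz_j\psi(e_j)\Bigr),\qquad F_i(z):=\ell_i(P(z))-1 .
\]
The $F_i$ are convex, $F_1+F_2\ge0$, $F_i(e_i)=-1$, and $F_j(e_i)\le6$. For $i<j$, the coordinate $P_i$ passes from $1$ to $0$ along the edge $[e_i,e_j]$. It equals $\frac12$ at some interior point $m_{ij}$ of this edge, and there $F(m_{ij})\in[0,\frac1{20}]^3$.

If $m_{1j}=\mu e_1+(1-\mu)e_j$, then $0\le F_j(m_{1j})\le6\mu-(1-\mu)$, so $\mu\ge\frac17$. The segments $[m_{12},m_{13}]$ and $[e_1,m_{23}]$ therefore cross at a point $z=\tau e_1+(1-\tau)m_{23}$ with $\tau=z_1\ge\frac17$. Convexity along the first segment gives $F_2(z)\le\frac1{20}$. Convexity along the second gives $F_1(z)\le-\frac17+\frac1{20}$. Hence $F_1(z)+F_2(z)<0$, a contradiction.

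Finally, every exp-concave loss is convex, which gives the last assertion.
\end{proof}

\section{The Second-Order Characterization}
\label{app:char}

For comparison, we condense the calculation by which KWZ characterize exp-concavity under a given link. It is not used above, and we claim no novelty for it.

Describe a prediction by its first $n-1$ coordinates $p$, so that the vertices of the simplex are $e_1,\dots,e_{n-1}$ and $e_n:=0$. Work in the interior, with $\Lb$ of class $C^3$ and $\psi$ a $C^2$ diffeomorphism onto an open convex set. By properness, $L(\cdot,p)$ is tangent to $\Lb$ at $p$, so $\ell_i(p)=\Lb(p)+\mathsf D\Lb(p)(e_i-p)$. The gradient of $\ell_i^\psi$ at $v=\psi(p)$ is therefore $-g_i$, where
\[
g_i:=k^{\top}(e_i-p),\qquad k:=-\mathsf H\Lb\,(\mathsf D\psi)^{-1}.
\]
The Hessian of $e^{-\alpha\ell_i^\psi}$ is a positive multiple of $\mathsf D_vg_i+\alpha g_ig_i^\top$. So $\ell^\psi$ is $\alpha$-exp-concave exactly when these matrices are all negative semidefinite. Expanded by the product rule, this is Proposition~4 of KWZ.

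For $n=2$ and $w,\psi'>0$, we have $k=w/\psi'$, $g_1=(1-p)k$ and $g_2=-pk$. The condition becomes their Proposition~5:
\[
-\frac1p+\alpha pw\ \le\ \frac{w'}w-\frac{\psi''}{\psi'}\ \le\ \frac1{1-p}-\alpha(1-p)w .
\]
KWZ obtain Theorem~\ref{thm:main}(b) for smooth losses by substituting $\psi^*$ here and then invoking the curvature criterion. Lemma~\ref{lem:line} and \eqref{eq:slopes} replace this calculation, the substitution and the criterion.

\end{document}
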